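# Kernelized Spectral Ratings: The Optimal Tolerance to Random Approximate Clones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral Ratings weight benchmark prompts by their statistical leverage. This caps the influence of exact clones, but noisy clones accumulate, and the known guarantee expires after a number of clones linear in the benchmark size. We determine how far a change of kernel can improve it. In our model, $N$ honest prompts are uniform on the sphere in dimension $d$, with $\log N\ll d\le N$. Clones are drawn independently from a rotationally symmetric cluster within a fixed angle $\arcsin\sigma$ of a worst-case center. The optimal tolerance is then $N^{1/\sigma^2+o(1)}$ clones. Below this exponent, a hashing kernel keeps every model's rating close to its mean reward on the honest prompts. Above it, for every normalized kernel and regularization fixed in advance, some cluster captures almost all of the weight. The proof shows that clones cover almost every feature direction that honest prompts occupy, using a determinant form of reverse hypercontractivity.

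## KEYWORDS

Foundation Model Evaluation, Clone Robustness, Kernels, Leverage Scores, Lower Bounds

## 1 INTRODUCTION

A leaderboard should not change because one question has been paraphrased many times. Kaisers et al. [12] pursue this goal with the *Spectral Average Rating*, which weights rewards by the leverage scores of prompt embeddings. They show that exact copies of a prompt have bounded influence.

Their guarantee for approximate clones is weaker. For a rotationally symmetric cluster of $M$ clones with noise variance $\sigma^2$, their Theorem 4.5 has a leakage term that grows like $M\sigma^2\bar h/d$, where $\bar h$ is an average leverage. A uniform benchmark with $N\gg d$ prompts and moderate regularization has $\bar h\approx d/N$. The guarantee therefore expires at $M\approx N/\sigma^2$. They suggest radial basis function (RBF) kernels and learned similarities as extensions.

Can a better kernel remove the leakage? A kernel may be infinite-dimensional, discontinuous and tailored to the noise level, and the regularization may be tuned along with it. We show that this freedom buys a polynomial improvement and no more, and we find the exponent. Throughout, honest prompts are uniform on the sphere, and clones are random and confined to a cap of angle $\arcsin\sigma$.

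We make three contributions. **An Optimal Kernel (Sections 3.1–3.2):** For $\log N\ll d\le N$, a hashing kernel withstands $N^\alpha$ clones for every $\alpha<1/\sigma^2$. **A Limit of RBF Kernels (Section 3.3):** With fixed bandwidth and regularization, and $d$ at least a power of $N$, the RBF kernel fails for every $\alpha>1$. **A Universal Barrier (Section 4):** Our main result is that, for $d\gg\log N$, every normalized kernel fixed in advance fails for every $\alpha>1/\sigma^2$.

## 2 BACKGROUND

This section defines the ratings and the clone model, and collects the matrix tools we use.

### 2.1 Spectral Averages with a Kernel

Prompts are unit vectors in $\mathbb R^d$. A **feature map** is a Borel map $\phi$ from prompts to unit vectors in $\ell_2$, with kernel $\langle\phi(x),\phi(y)\rangle$. For a list of $n$ prompts with Gram matrix $\mathcal K$ and regularization $\gamma>0$, the leverage scores [1] are

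$$h_i=\big[\mathcal K(\mathcal K+\gamma I)^{-1}\big]_{ii}=\phi_i^T\Big(\gamma I+\sum_j\phi_j\phi_j^T\Big)^{-1}\phi_i .$$

The case $\gamma=0$ is defined by the limit. With $W=\sum_i h_i$, the Spectral Average of a reward vector $r\in[0,1]^n$ is

$$\bar\lambda(r)=\frac1W\sum_i h_ir_i .$$

The rating of [12] uses $\phi(x)=x$ and divides by $d$ instead of $W$, which gives the same ranking. Since features have unit norm,

$$\frac{n}{n+\gamma}\le W\le\frac{n}{1+\gamma}.\tag{1}$$

### 2.2 Honest Prompts and Random Clones

The **honest prompts** are $N$ independent uniform points on the sphere. Fix $\sigma\in(0,1)$. A **$\sigma$-cluster** with center $v$ is a probability distribution on the cap $\{y:\langle y,v\rangle\ge\sqrt{1-\sigma^2}\}$ that is invariant under orthogonal maps fixing $v$. We add $M$ independent draws from it.

This is the cluster model of [12, Section 4.4], with the noise bounded surely and not only in variance. Such a restriction is needed: a "cluster" that is uniform with probability $\sigma^2$ and equals $v$ otherwise has variance at most $\sigma^2$, yet it supplies prompts indistinguishable from honest ones.

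Let $W_H$ be the total leverage of the honest prompts in the augmented benchmark. We call $W_H/W$ the **honest share**. The pair $(\phi,\gamma)$ may depend on $N,M,d,\sigma$. It is chosen first, the cluster second, and the samples last.

### 2.3 Matrix Tools

For $B\succeq0$ and $X\succ0$ of size $k$, define the effective dimension

$$e(B;X)=\operatorname{Tr}B(B+X)^{-1}=k-\operatorname{Tr}X(B+X)^{-1}.$$

Inversion is operator convex and decreasing, so $e$ is concave and increasing in $B$, and decreasing in $X$. We also use that $\log$ is operator concave and increasing.

For $H\succ0$ and symmetric $X$, Klein's inequality states

$$\operatorname{Tr}HX\le\operatorname{Tr}(H\log H-H+e^X).\tag{2}$$

For independent random symmetric matrices, $\mathbb E\operatorname{Tr}\exp\sum_i X_i\le\operatorname{Tr}\exp\sum_i\log\mathbb Ee^{X_i}$ [16, Lemma 3.4]. In particular, for symmetric $k\times k$ matrices $A_i$ and independent standard Gaussians $g_i$,

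$$\mathbb E\operatorname{Tr}\exp\sum_i\big(g_iA_i-\tfrac12A_i^2\big)\le k.\tag{3}$$

## 3 METHOD: HASHED SPECTRAL RATINGS

We build a kernel that gives almost every honest prompt a feature of its own, while making most features hard for any one cluster to reach.

### 3.1 The Hashing Kernel

The construction is spherical locality-sensitive hashing [2], stopped after slightly more than $N$ caps. Let $N\to\infty$ with $d/\log N\to\infty$ and $d\le N$. Set

$$\omega=(\log N)^{1/3},\qquad p=\frac1{N\omega},\qquad J=\lceil N\omega^2\rceil .$$

Choose $t$ so that the cap $\{x:\langle a,x\rangle\ge t\}$ has measure $p$. A coordinate of a uniform unit vector has density $\Theta(\sqrt d)(1-s^2)^{(d-3)/2}$, so $dt^2/2=(1+o(1))\log N$.

We fix unit vectors $a_1,\dots,a_J$ with two properties:

1. Their caps leave a set of measure at most $2e^{-\omega}$ uncovered.
2. For every unit $v$, $\sum_j\langle a_j,v\rangle^2\le C_0J/d$, where $C_0$ is an absolute constant.

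Such vectors exist. Independent uniform vectors satisfy the first property with probability at least $1/2$, by Markov's inequality and $(1-p)^J\le e^{-\omega}$. Since $J\ge d$, they satisfy the second with probability at least $1-2e^{-J}$ [17, Theorems 3.4.6 and 4.6.1].

The **cell** $c(x)$ is the first $j$ with $\langle a_j,x\rangle\ge t$, or $0$ if there is none. Let $\phi(x)$ be the standard basis vector indexed by $c(x)$, and take $\gamma=1$. Each prompt in a cell of size $n$ then has leverage $1/(n+1)$. The construction does not depend on $\sigma$.

### 3.2 Robustness below the Critical Exponent

**Theorem 3.1 (Polynomial Tolerance).** *Fix $\sigma\in(0,1)$ and $0<\alpha<1/\sigma^2$. Let $N\to\infty$ with $d/\log N\to\infty$ and $d\le N$. For the hashing kernel, uniformly over all $\sigma$-clusters and all $M\le N^\alpha$,*

$$\mathbb E\sup_{r\in[0,1]^{N+M}}\Big|\bar\lambda(r)-\frac1N\sum_{i\text{ honest}}r_i\Big|=O\big((\log N)^{-1/3}\big).$$

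*Proof.* Fix $\eta\in(0,1)$ with $(1-\eta)^2/\sigma^2>\alpha$, and let $v$ be the center. By property 2, only $O(J/\log N)=O(N/\omega)$ indices have $\langle a_j,v\rangle>\eta t$.

Consider any other index $j$. A clone has the form $\sqrt{1-s^2}\,v+su$, where $0\le s\le\sigma$ and $u$ is a uniform unit vector orthogonal to $v$. It can enter cell $j$ only if $\langle a_j,u\rangle\ge(1-\eta)t/\sigma$. By the spherical cap bound, this has probability at most

$$\exp\Big(-\frac{(d-1)(1-\eta)^2t^2}{2\sigma^2}\Big)=N^{-(1-\eta)^2/\sigma^2+o(1)}.$$

A union bound over the clones shows that the number $R$ of cells containing clones has $\mathbb ER=O(N/\omega)$.

Let $U$ count the honest prompts that are not alone in their cell. Such a prompt lies in cell $0$, or shares another cell with an honest prompt, or is the only honest prompt in a cell containing clones. Hence

$$\mathbb EU\le N(2e^{-\omega}+Np)+\mathbb ER=O(N/\omega).$$

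The other honest prompts have leverage exactly $1/2$. All remaining prompts together have leverage at most $U+R$. So $h$ is within $\ell_1$-distance $2(U+R)$ of the vector that is $1/2$ on honest prompts and $0$ on clones. Normalizing both vectors to sum to one gives distance at most $8(U+R)/N$. □

### 3.3 Comparison with the RBF Kernel

The RBF kernel is $e^{\beta(\langle x,y\rangle-1)}$. In high dimension it gives every clone a small private direction, a familiar effect [11] that prevents any polynomial gain.

**Proposition 3.2 (RBF Leakage).** *Fix $\beta,c>0$, $\gamma\ge0$, $\sigma\in(0,1)$ and $\alpha>1$. If $d\ge N^c$ and $M=\lceil N^\alpha\rceil$, some $\sigma$-cluster makes the expected honest share $O(N^{1-\alpha})$.*

*Proof.* Take clones $\sqrt{1-\sigma^2}\,v+\sigma u_j$, with $u_j$ uniform unit vectors orthogonal to $v$. Their Gram matrix is

$$\sum_{l\ge0}b_l\big(\langle u_i,u_j\rangle^l\big)_{ij},\qquad b_l=e^{-\beta\sigma^2}\frac{(\beta\sigma^2)^l}{l!},$$

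and every term is positive semidefinite. Except with superpolynomially small probability, $|\langle u_i,u_j\rangle|\le d^{-1/3}$ for all $i\ne j$. Fix $l>3\alpha/c$. By diagonal dominance, the $l$-th term is then at least $b_lI/2$ for large $N$. Thus $W\ge Mb_l/(b_l+2\gamma)$, while $W_H\le N$. □

## 4 THEORETICAL ANALYSIS

We now show that no feature map improves the exponent in Theorem 3.1.

**Theorem 4.1 (Universal Takeover).** *Fix $\sigma\in(0,1)$ and $\alpha>1/\sigma^2$. Let $N\to\infty$ with $d/\log N\to\infty$, and put $M=\lceil N^\alpha\rceil$. For all large $N$, for every feature map and every $\gamma\ge0$, there is a $\sigma$-cluster with*

$$\mathbb E\,\frac{W_H}{W}\le\frac{C}{\sqrt{\log N}},$$

*where $C$ depends only on $\alpha$ and $\sigma$.*

With probability tending to one, a model that answers only the clones then outranks a model that answers all the honest prompts and no clones.

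We first work in Gaussian space. Let $z,g$ be independent standard Gaussian vectors in $\mathbb R^d$, let $\rho=\sqrt{1-\sigma^2}$, and define

$$\mathcal PF(z)=\mathbb E_gF(\rho z+\sigma g).$$

For $F=\phi\phi^T$, the matrix $\mathbb EF$ is the second moment of an honest prompt, and $\mathcal PF(z)$ is that of a clone of $z$. We compare their determinants, then individual directions, and finally leverage scores.

### 4.1 The Volume Spanned by a Cluster

For a smooth positive definite matrix function $G$, define

$$\mathcal E_G(z)=\sum_{i=1}^d\big\|G^{-1/2}(\partial_iG)G^{-1/2}\big\|_F^2 .$$

The scalar case of the next lemma is the reversed logarithmic Sobolev inequality [8].

**Lemma 4.2 (Gradient Bound).** *Let $F$ be a bounded Borel $k\times k$ matrix function with $F\succeq\epsilon I$ for some $\epsilon>0$. Put $G=\mathcal PF$ and $H=G(z)^{-1/2}F(\rho z+\sigma g)G(z)^{-1/2}$. Then*

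$$\mathcal E_G(z)\le\frac{2\rho^2}{\sigma^2}\,\mathbb E_g\operatorname{Tr}H\log H .$$

*Proof.* We have $\mathbb E_gH=I$. Let $A_i=\mathbb E_g[g_iH]$. Differentiating the Gaussian density gives $\mathcal E_G=(\rho^2/\sigma^2)\sum_i\operatorname{Tr}A_i^2$. For $X=\sum_i(g_iA_i-A_i^2/2)$, inequalities (2) and (3) give

$$\tfrac12\sum_i\operatorname{Tr}A_i^2=\mathbb E_g\operatorname{Tr}HX\le\mathbb E_g\operatorname{Tr}H\log H-k+k.\qquad\square$$

For $k=1$, the next lemma follows from Borell's reverse hypercontractivity [6]. We need it with no loss in $k$.

**Lemma 4.3 (Determinant Bound).** *If $0\preceq F\preceq I$ and $\mathbb EF\succ0$, then*

$$\mathbb E\log\det\mathcal PF(z)\ \ge\ \sigma^{-2}\log\det\mathbb EF .$$

*Proof.* We may assume $F\succeq\epsilon I$, by considering $(F+\epsilon I)/(1+\epsilon)$ and using monotone convergence. Write $\rho=e^{-t}$ and $\sigma^2=1-e^{-2t}$. Let $G_t$ be the corresponding smoothing of $F$, and put $u(t)=-\mathbb E\log\det G_t$.

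For $t>0$, the function $G_t$ has bounded spatial derivatives and satisfies $\partial_tG_t=\Delta G_t-z\cdot\nabla G_t$. Gaussian integration by parts gives

$$u'(t)=\mathbb E\sum_i\operatorname{Tr}\big(\partial_i(G_t^{-1})\,\partial_iG_t\big)=-\mathbb E\,\mathcal E_{G_t}.$$

In Lemma 4.2 we have $H\preceq G_t^{-1}$, so

$$\mathbb E_g\operatorname{Tr}H\log H\le\mathbb E_g\operatorname{Tr}H\log G_t^{-1}=-\log\det G_t .$$

Thus $-u'\le(2\rho^2/\sigma^2)u$. Since $(\sigma^2)'=2\rho^2$, the product $\sigma^2u$ is nondecreasing in $t$. Its limit as $t\to\infty$ is $-\log\det\mathbb EF$. □

We will apply the lemma on subspaces. Suppose $m,\theta>0$ and $T>1$ satisfy

$$m\,\theta^{1/\sigma^2}\ge T^2.\tag{4}$$

Let $0\preceq F\preceq I$, and let $U$ have $k$ orthonormal columns with $U^T(\mathbb EF)U\succeq\theta I$. Lemma 4.3 applied to $U^TFU$ gives

$$\mathbb E\log\det U^T\big(I+m\mathcal PF(z)\big)U\ge2k\log T.\tag{5}$$

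### 4.2 Directions Missed by a Cluster

Inequality (5) says that no fixed subspace of honest features can avoid clusters on average. Each cluster could still miss a different subspace. We rule this out by bounding how fast the cluster's second moment changes with its center.

**Lemma 4.4 (Few Missed Directions).** *Assume (4) and $0\preceq F\preceq I$. Put $G=I+m\mathcal PF$ and $D_z=\operatorname{Tr}(I-G(z)^{-1})$. Let $k(z)$ be the largest dimension of a subspace on which, as quadratic forms, $\mathbb EF\succeq\theta I$ and $G(z)\preceq TI$. Then*

$$\mathbb E\,k(z)\le\frac{5\log(1+m)}{\sigma^2\log^2T}\;\mathbb ED_z .$$

*Proof.* Apply Lemma 4.2 to $I+mF$. Then $H=G^{-1}+\tilde F$, where $\tilde F\succeq0$, $\mathbb E_g\operatorname{Tr}\tilde F=D_z$, and $H\preceq(1+m)I$. Operator concavity gives $\mathbb E_g\log H\preceq0$, so

$$\mathbb E_g\operatorname{Tr}H\log H\le\mathbb E_g\operatorname{Tr}\tilde F\log H\le D_z\log(1+m).$$

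Hence $\mathcal E_G(z)\le2\sigma^{-2}D_z\log(1+m)$.

Next we use the rotation argument of Maurey and Pisier [14]. Let $z'$ be an independent copy of $z$, and set $z_s=z\cos s+z'\sin s$ and $G_s=G(z_s)$. Define

$$\ell(z,z')=\int_0^{\pi/2}\big\|G_s^{-1/2}\dot G_sG_s^{-1/2}\big\|_F\,ds .$$

For each $s$, the vectors $z_s$ and $\dot z_s$ are independent standard Gaussians. Cauchy–Schwarz therefore gives $\mathbb E\ell^2\le(\pi^2/4)\,\mathbb E\,\mathcal E_G$.

For any $U$ with $k$ orthonormal columns,

$$\frac{d}{ds}\log\det U^TG_sU=\operatorname{Tr}\big(\Pi_s\,G_s^{-1/2}\dot G_sG_s^{-1/2}\big),$$

where $\Pi_s=G_s^{1/2}U(U^TG_sU)^{-1}U^TG_s^{1/2}$ is an orthogonal projection of rank $k$. So this log-determinant changes by at most $\sqrt k\,\ell$ between $z$ and $z'$.

Fix $z$ and let $U$ span a subspace attaining $k=k(z)$. The log-determinant is at most $k\log T$ at $z$. By (5), its mean over $z'$ is at least $2k\log T$. Hence $k\log T\le\sqrt k\,\mathbb E_{z'}\ell$, and so $k(z)\le\mathbb E_{z'}\ell^2/\log^2T$. Average over $z$ and use $\pi^2/2<5$. □

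### 4.3 From Directions to Ratings

In the **Gaussian model**, the honest prompts and the center $z$ are independent standard Gaussian vectors. The clones are $\rho z+\sigma g_j$, with independent standard Gaussian $g_j$. We extend features by $\phi(x)=\phi(x/\|x\|)$.

**Proposition 4.5 (Gaussian Takeover).** *In the Gaussian model, for every $d$, every feature map, every $\gamma\ge0$, and all $M,N\ge1$ with $M^{\sigma^2}>N$,*

$$\mathbb EW_H\le\frac{1800\log M}{\sigma^2\log^2(M^{\sigma^2}/N)}\;\mathbb EW .$$

Appendix A derives this from Lemma 4.4. It accounts for finite samples and for features with rare, heavy directions or many weak ones. The next lemma converts a ratio of expectations into an expected share.

**Lemma 4.6 (Expected Share).** *If the prompts are independent and $\mathbb EW_H\le\delta\,\mathbb EW$ with $0<\delta\le1$, then $\mathbb E[W_H/W]\le6\sqrt\delta$.*

*Proof.* For $\gamma>0$, let $W_{-i}$ and $S_{-i}$ be the total leverage and the regularized second moment matrix without prompt $i$. By Sherman–Morrison,

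$$0\le W-W_{-i}=\frac{\gamma\,\phi_i^TS_{-i}^{-2}\phi_i}{1+\phi_i^TS_{-i}^{-1}\phi_i}\le h_i\le1 .$$

The Efron–Stein inequality [7] gives $\operatorname{Var}W\le\sum_i\mathbb E(W-W_{-i})^2\le\mathbb EW$. This persists as $\gamma\downarrow0$.

Put $b=\sqrt{\delta/8}\le1/2$. By (1), $W\ge\frac12\min(1,\mathbb EW)$ always. So if $\mathbb EW\le1/(2b)$, then $W\ge b\,\mathbb EW$ surely. Otherwise Chebyshev's inequality gives $\Pr(W<b\,\mathbb EW)\le4/\mathbb EW\le8b$. In both cases,

$$\mathbb E[W_H/W]\le8b+\delta/b\le6\sqrt\delta.\qquad\square$$

*Proof of Theorem 4.1.* Choose $\tau<\sigma$ with $\alpha\tau^2>1$, and run the Gaussian model with noise level $\tau$. Proposition 4.5 gives $\mathbb EW_H\le\delta\,\mathbb EW$ with $\delta=O(1/\log N)$.

The quantities $\|z\|^2/d$, $\|g_j\|^2/d$ and $\langle z,g_j\rangle/d$ concentrate exponentially. A normalized clone therefore leaves the cap of angle $\arcsin\sigma$ around $z/\|z\|$ with probability $e^{-\Omega(d)}$.

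Call $z$ *bad* if, given $z$, some clone leaves this cap with probability greater than $1/2$. Then $\Pr(\text{bad})\le2Me^{-\Omega(d)}$. By (1), $W\le(N+M)\,\mathbb EW$ always. Since $d/\log N\to\infty$, bad centers contribute at most $\mathbb EW/2$ to $\mathbb EW$ for large $N$. Hence some $z$ that is not bad satisfies

$$\mathbb E[W_H\mid z]\le2\delta\,\mathbb E[W\mid z].$$

Given this $z$, the prompts are independent, so Lemma 4.6 bounds the expected honest share by $6\sqrt{2\delta}$. Conditioning on all clones lying in the cap at most doubles this bound. Under that conditioning, the normalized clones are independent draws from a $\sigma$-cluster, and the normalized honest prompts are uniform. □

## 5 DISCUSSION AND CONCLUSIONS

**The Critical Exponent.** Kaisers et al. identify approximate clones in MMLU using an angle of $27.4^\circ$. At that angle, $1/\sigma^2\approx4.7$. Our theorems are asymptotic and converge logarithmically, so this figure is not a prediction for MMLU itself.

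**Scope of the Model.** The barrier allows the adversary to choose the center, and it also applies to an adversary who chooses the clones individually. Theorem 3.1 does not cover the latter, whose optimal exponent we leave open. Feature maps refitted to the augmented benchmark are outside the barrier.

**Relation to Clone-Robust Weighting.** Procaccia, Schiffer and Zhang [15] and Berriaud and Wattenhofer [5] construct clone-robust weights directly from distances. Their rules are not defined by leverage scores, and Theorem 4.1 does not restrict them. It shows that robustness to unlimited approximate clones requires changing the weighting formula or adapting the features to the data.

**Relation to Matrix Hypercontractivity.** Ben-Aroya, Regev and de Wolf [4] prove forward hypercontractivity for matrix-valued functions. Cubitt et al. [10] and Beigi, Datta and Rouzé [3] prove reverse inequalities for quantum semigroups, where noise acts on the matrices themselves. In Lemma 4.3, noise acts only on the argument, and the limit $\mathbb EF$ need not be a multiple of the identity.

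**Conclusion.** For uniform benchmarks with $\log N\ll d\le N$ and random clones, the choice of kernel can raise the tolerance of the Spectral Average to $N^{1/\sigma^2+o(1)}$. Hashing attains this exponent, and no normalized kernel fixed in advance exceeds it.

## A DERIVATION OF THE GAUSSIAN TAKEOVER BOUND

This appendix proves Proposition 4.5. We normalize the features, bound the honest weight from above, and bound the total weight from below.

### A.1 Parameters and Normalization

It suffices to treat $\gamma>0$ and finite-dimensional features. Indeed, truncate $\phi$ and append one coordinate to restore unit norm. The Gram matrices converge pointwise, so the expectations converge by bounded convergence. The case $\gamma=0$ follows by a further limit.

Set

$$T=(M^{\sigma^2}/N)^{1/6},\qquad n=NT,\qquad m=M/T,\qquad\theta=\frac1{2nT}.$$

The factor in the proposition equals $50\log M/(\sigma^2\log^2T)$, which is at least $300/\log T$. The claim is therefore trivial for $T<24$, and we assume $T\ge24$. Then $n\le M$ and $1+m\le M$. Condition (4) holds because

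$$m\theta^{1/\sigma^2}=(T^4/2)^{1/\sigma^2}/T\ge T^2 .$$

We whiten with a regularized robust scatter matrix, in the spirit of [13]. Brouwer's theorem on the set $\{\gamma I\preceq\Lambda\preceq(\gamma+n)I\}$ gives a solution of

$$\Lambda=\gamma I+n\,\mathbb E\,\frac{\phi\phi^T}{\max(1,\phi^T\Lambda^{-1}\phi)} .$$

Define

$$\psi=\frac{\Lambda^{-1/2}\phi}{\max(1,\|\Lambda^{-1/2}\phi\|)},\qquad F=\psi\psi^T,\qquad Y=n\,\mathbb EF,\qquad\Gamma=\gamma\Lambda^{-1}.$$

Then $F\preceq I$ and $Y+\Gamma=I$. Leverage scores are unchanged if we use features $\Lambda^{-1/2}\phi$ and regularizer $\Gamma$.

Let $D=\operatorname{Tr}Y$. Let $\Pi$ project onto the eigenvectors of $Y$ with eigenvalue above $1/2$, so that $\operatorname{rank}\Pi\le2D$. For clones $y_1,\dots,y_M$, put

$$K=\sum_jF(y_j),\qquad\hat G=I+K/T .$$

Then $\mathbb E[\hat G\mid z]=G(z)$, where $G$, $D_z$ and $k(z)$ are as in Lemma 4.4. Writing $\psi_j=\psi(y_j)$, we have

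$$D_z=m\,\mathbb E[\psi_j^TG^{-1}\psi_j\mid z].\tag{6}$$

### A.2 Upper Bound on the Honest Weight

**1. Averaging over honest prompts.** Call a prompt *heavy* if $\|\Lambda^{-1/2}\phi\|>1$. A heavy prompt has $\|\psi\|=1$, so the expected number of heavy honest prompts is at most $N\,\mathbb E\|\psi\|^2=D/T$. Each has leverage at most one.

Let $B$ be the sum of $F$ over the other honest prompts. Their total leverage is at most $e(B;K+\Gamma)$. The matrix $B$ is independent of $K$, and $\mathbb EB\preceq Y/T$. By concavity,

$$\mathbb EW_H\le\frac DT+\frac1T\,\mathbb E\operatorname{Tr}S^{-1}Y,\qquad S=K+\Gamma+Y/T .$$

Now $Y\preceq\Pi+Y(I-\Pi)$. For the first term use $S\succeq K+I/T\succeq\hat G/T$. For the second use $S\succeq\Gamma=I-Y$. This gives

$$\mathbb EW_H\le\frac{3D}T+\mathbb E\operatorname{Tr}\hat G^{-1}\Pi.\tag{7}$$

**2. Averaging over clones.** Fix $z$ and let $Z=G^{-1/2}(\hat G-G)G^{-1/2}$. Independence of the clones and (6) give

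$$\mathbb E[\|Z\|_F^2\mid z]\le\frac M{T^2}\,\mathbb E[(\psi_j^TG^{-1}\psi_j)^2\mid z]\le\frac{D_z}T .$$

At most $4\|Z\|_F^2$ eigenvalues of $Z$ lie below $-1/2$. Hence there is a matrix $R\succeq0$ of rank at most $4\|Z\|_F^2$ with $\hat G+R\succeq G/2$. The difference $\hat G^{-1}-(\hat G+R)^{-1}$ lies between $0$ and $I$ and has rank at most that of $R$. Therefore

$$\mathbb E[\operatorname{Tr}\hat G^{-1}\Pi\mid z]\le\frac{4D_z}T+2\operatorname{Tr}G^{-1}\Pi.\tag{8}$$

**3. Counting missed directions.** The matrix $G^{-1/2}\Pi G^{-1/2}$ has at most $2D$ nonzero eigenvalues, all at most one. If $k$ of them exceed $1/T$, then $G\preceq T\Pi$ as quadratic forms on a subspace of dimension $k$. On that subspace,

$$G\preceq TI\qquad\text{and}\qquad\mathbb EF\succeq\frac{\Pi}{2n}\succeq\frac{G}{2nT}\succeq\theta I .$$

So $k\le k(z)$, and $\operatorname{Tr}G^{-1}\Pi\le k(z)+2D/T$. Combining this with (7), (8) and Lemma 4.4 yields

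$$\mathbb EW_H\le\frac{7D}T+\Big(\frac4T+\frac{10\log M}{\sigma^2\log^2T}\Big)\mathbb ED_z.\tag{9}$$

### A.3 Lower Bounds on the Total Weight

We show that

$$\mathbb EW\ge\tfrac12\,\mathbb ED_z\qquad\text{and}\qquad\mathbb EW\ge\frac D{8\log M}.\tag{10}$$

**1. The first bound.** Since $\Gamma\preceq I$, monotonicity gives $W\ge e(K/T;I)$. Let $\hat G_{-j}$ be $\hat G$ without clone $j$. By Sherman–Morrison,

$$e(K/T;I)=\sum_j\frac{q_j}{1+q_j},\qquad q_j=\frac{\psi_j^T\hat G_{-j}^{-1}\psi_j}T\le1 .$$

Given $z$, the matrix $\hat G_{-j}$ is independent of $\psi_j$, and operator convexity gives $\mathbb E[\hat G_{-j}^{-1}\mid z]\succeq G^{-1}$. By (6), $\mathbb E[W\mid z]\ge D_z/2$.

**2. The second bound for $D<2$.** We have $D=\operatorname{Tr}\Lambda^{-1}(\Lambda-\gamma I)\le n/\gamma\le M/\gamma$. So (1) gives $W\ge\frac12\min(1,D)\ge D/4$.

**3. The second bound for $D\ge2$.** Here $D$ may come from many tiny eigenvalues of $Y$, to which (5) does not apply. We merge them using random signs, as in CountSketch [9].

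Work in an eigenbasis of $Y$. Greedily group its eigenvalues into $q$ disjoint blocks with sums in $[1,2)$, leaving a remainder below one. Then $q\ge(D-1)/2\ge D/4$. Let $Q$ have one row per block, with independent random signs on that block and zeros elsewhere. Then $\mathbb E_QQ^TQ\preceq I$, and $I\preceq QYQ^T\preceq2I$ always.

The fourth-moment bound for sums of random signs gives

$$\mathbb E_Q\|Q\psi\|^4\le3\big(\mathbb E_Q\|Q\psi\|^2\big)^2\le3\,\mathbb E_Q\|Q\psi\|^2 .$$

Define

$$F_Q=\tfrac1{24}\,QFQ^T\,\mathbf 1\{\|Q\psi\|^2\le24\},$$

so that $F_Q\preceq I$. For fixed $Q$, write $24n\,\mathbb EF_Q=QYQ^T-R_Q$, where $R_Q\succeq0$ is the part removed by truncation. Then

$$\mathbb E_Q\operatorname{Tr}R_Q\le\frac n{24}\,\mathbb E_Q\mathbb E\|Q\psi\|^4\le\frac{3\cdot2q}{24}=\frac q4 .$$

At least $q-2\operatorname{Tr}R_Q$ eigenvalues of $R_Q$ are at most $1/2$. On the span of their eigenvectors, $\mathbb EF_Q\succeq I/(48n)\succeq\theta I$. This subspace has expected dimension at least $q/2$. Compressing a matrix that is at least $I$ cannot increase its determinant, so (5) gives

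$$\mathbb E_Q\mathbb E_z\log\det\big(I+m\mathcal PF_Q(z)\big)\ge q\log T\ge D/2 .$$

For $0\le x\le m$, we have $\log(1+x)\le2\log M\cdot x/(1+x)$. Hence

$$\mathbb E_Q\mathbb E_z\,e(m\mathcal PF_Q;I)\ge\frac D{4\log M}.$$

Finally put $X=m\mathcal PF(z)$. Since $m\mathcal PF_Q\preceq QXQ^T$, monotonicity and concavity give

$$\mathbb E_Q\,e(m\mathcal PF_Q;I)\le\mathbb E_Q\,e(X^{1/2}Q^TQX^{1/2};I)\le e(X;I)=D_z .$$

Thus $\mathbb ED_z\ge D/(4\log M)$, and the first bound in (10) implies the second.

### A.4 Combining the Bounds

Substituting (10) into (9) gives

$$\frac{\mathbb EW_H}{\mathbb EW}\le\frac{56\log M+8}T+\frac{20\log M}{\sigma^2\log^2T}.$$

For $T\ge24$ we have $1/T\le0.43/\log^2T$, so the right side is at most $50\log M/(\sigma^2\log^2T)$. Since $6\log T=\log(M^{\sigma^2}/N)$, this proves Proposition 4.5. □
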